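\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\text{d}}

\begin{document}
\title{Capacity and Deadline Reliability of Poisson Random Access for Large Multiple-Packet Reception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
This paper determines how far optimally tuned slotted ALOHA is from the best of all random access protocols when the multiple-packet reception (MPR) capability $M$ is large.
Packets arrive as a Poisson stream, and a slot is decoded if and only if it holds at most $M$ packets.
After each slot, all users learn either which packets were decoded or that a collision occurred; the multiplicity of a collision is not revealed.
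Let $S_M$ be the maximum throughput of slotted ALOHA.
We prove that, as $M\to\infty$, the capacity of this channel is $S_M+2-\sqrt2+o(1)$ packets per slot.
The maximum throughput under a strict delivery deadline of $D$ slots has the same expansion for every $D\geq2$, and equals $S_M$ for $D=1$.
We also determine the optimal reliability near capacity.
For fixed $D\geq2$, fixed $c>1$ and arrival rate $M-c\sqrt{M\ln M}$, the least probability of missing the deadline is $M^{-\Gamma+o(1)}$ as $M\to\infty$, where $2\Gamma=1+\min\{D(c^2-1),(D-1)c^2\}$.
\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\subsection{Motivation}
A receiver with multiple-packet reception (MPR) capability $M$ decodes a slot whenever at most $M$ packets are sent in it.
Zhang, Lo, Shu and Li~\cite{ZLSL17} studied such a channel when every packet must be delivered within $D$ slots.
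They found the transmission probability of slotted ALOHA that maximizes the {\em successful delivery probability} (SDP), and their case $D=1$ settles the maximization of throughput.

This is an optimum within one protocol, which neither acknowledges nor retransmits.
A designer also needs to know how much throughput and reliability are given up by this choice.
For a fixed set of saturated users with known identities, a round-robin schedule avoids all collisions, so the question belongs to the large-population limit, where the arrivals are Poisson.
There a protocol may use the whole feedback history to split, merge and overlap the sets of packets that have collided.
For $M=1$, the best throughput of such protocols is still unknown, even without a deadline.
We show that both the throughput and the reliability questions have sharp answers when $M$ is large.

\subsection{Contribution}
We consider Poisson arrivals, and common feedback that lists the decoded packets or announces a collision without its multiplicity.
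Collided slots are not used for decoding.
Let $S_M$ be the maximum throughput of slotted ALOHA in this model.
Our results are the following.
\begin{itemize}
\item The capacity, that is, the supremum of the arrival rates at which some protocol is stable, equals
\[
S_M+2-\sqrt2+o(1)\qquad\text{as } M\to\infty .
\]
The error is additive, while $S_M$ itself is $M-(1+o(1))\sqrt{M\ln M}$.
The upper bound also covers protocols that discard packets.
\item The maximum throughput under a deadline has the same expansion, uniformly in $D\geq2$.
Thus a single retransmission opportunity provides, in the limit, all the throughput that feedback can add to ALOHA.
\item Longer deadlines do improve reliability.
For fixed $c>1$ and $D\geq2$, at arrival rate $M-c\sqrt{M\ln M}$, the maximum SDP over all protocols is $1-M^{-\Gamma(c,D)+o(1)}$ as $M\to\infty$, where
\begin{equation}
\Gamma(c,D):=\frac12+\frac12\min\big\{D(c^2-1),\,(D-1)c^2\big\}.
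\label{eq:Gamma}
\end{equation}
For the protocol of~\cite{ZLSL17} with Poisson arrivals, the exponent is $c^2/2$ for every $D$.
\end{itemize}

\subsection{Related work}
Ghez, Verd\'u and Schwartz~\cite{Ghez89} obtained the maximum stable throughput of controlled ALOHA on MPR channels.
For the channel considered here, Zhang, Zheng and Liew~\cite{ZZL09} showed that the ALOHA throughput grows superlinearly in $M$.
The optimal transmission probability was derived in~\cite{Bae14,ZLSL17}.
These results do not bound other protocols.

For $M=1$, splitting algorithms, which go back to Capetanakis~\cite{Cap79} and to Tsybakov and Mikhailov, reach throughput $0.487$; see~\cite{Gal85}.
Upper bounds were proved by Pippenger~\cite{Pip81}, Molle~\cite{Molle82}, and Mikhailov and Tsybakov~\cite{MT81}, among others, and Tsybakov and Likhanov~\cite{TL87} obtained $0.568$.
Pippenger also showed that the capacity becomes $1$ if collision multiplicities are revealed, so the assumption on the feedback matters.
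Bounds for packets that may give up after a collision appear in~\cite{TL84}.

The closest work is that of Tsybakov, Mikhailov and Likhanov~\cite{TML83}, who gave upper and lower bounds on the capacity for general $M$.
Later work, surveyed in~\cite{SDGK21}, analyzes particular tree algorithms with MPR, including one that adds new arrivals to a window under resolution.
We know~\cite{TML83} only through its abstract and the account in~\cite{SDGK21}, and we claim no novelty for the rough bound in Lemma~\ref{lemma:rough}.
We are not aware of earlier capacity bounds whose difference tends to zero, or of an earlier determination of the optimal deadline exponent.

Two ideas in our converse come from the classical upper bounds, in particular~\cite{MT81,TL87}.
One is that a collision gives only a lower bound on a number of packets.
The other is to account for both the delivered packets and the resolved arrival time.
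We add a concave potential of the posterior packet intensity, and a one-slot inequality that is accurate to $o(1)$.
Our protocols are built from standard windowed access and binary splitting.

Section 2 gives the model.
Section 3 determines the capacity and the maximum throughput under a deadline.
Section 4 determines the reliability exponent, and Section 5 concludes.
Routine Poisson estimates are proved in the Appendix.

\section{System model}
We make the following assumptions.
\begin{enumerate}
\item At the start of slot $t=1,2,\ldots$, a batch of packets arrives.
The batch sizes are independent Poisson variables with mean $\lambda$, and each packet belongs to a different user.
\item Each packet of batch $t$ has an independent uniform label in $((t-1)\lambda,t\lambda]$, which represents all of its private randomness.
The labels form a unit-rate Poisson process $\eta$ on $(0,\infty)$.
We write $\eta(A)$ for the number of labels in $A$, and $|A|$ for the length (Lebesgue measure) of $A$.
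\item A slot with at most $M$ transmissions, possibly none, is {\em successful}, and its packets are delivered.
Any other slot is a {\em collision} and delivers nothing.
\item After a successful slot, everyone learns the labels of the delivered packets.
After a collision, everyone learns only that it occurred.
We let $\FF_t$ be the feedback history up to slot $t$, together with any common randomness.
\item A packet of batch $t$ may be sent any number of times in slots $t,\ldots,t+D-1$.
It is lost if it is not delivered by then.
The value $D=\infty$ means that there is no deadline.
\item A packet decides whether to transmit as a measurable function of its label and the history.
Equivalently, a {\em protocol} enables in slot $t$ an $\FF_{t-1}$-measurable set $B_t$ of labels of arrived and unexpired batches, and all undelivered packets in $B_t$ are sent.
\end{enumerate}

The {\em throughput} of a protocol is the upper limit, as $T\to\infty$, of $1/T$ times the expected number of packets delivered in slots $1,\ldots,T$.
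Its SDP is the throughput divided by $\lambda$.
Let $\mathcal P^{max}_D(\lambda)$ be the supremum of the SDP over all protocols, and define the {\em maximum throughput under deadline $D$} by
\[
C_{M,D}:=\sup_{\lambda>0}\lambda\,\mathcal P^{max}_D(\lambda).
\]
A protocol with $D=\infty$ is {\em stable} if the time average of the expected number of undelivered packets stays bounded.
The {\em capacity} $C_M$ is the supremum of the rates $\lambda$ that admit a stable protocol.
Clearly $C_{M,D}$ is nondecreasing in $D$, and $C_M\leq C_{M,\infty}$.

Let $\Pi_x$ denote a Poisson variable with mean $x$, and put
\[
\pi_x(k):=\PP(\Pi_x=k),\qquad q(x):=\PP(\Pi_x>M),\qquad
s(x):=x\,\PP(\Pi_x\leq M-1),\qquad S_M:=\max_{x\geq0}s(x).
\]
Here $s(x)=\EE[\Pi_x;\Pi_x\leq M]$ is the mean number of deliveries in a slot with Poisson load $x$.

{\em Remark 1:}
In the protocol of~\cite{ZLSL17}, a packet is sent with probability $\tau$ per slot until it has been sent once or has expired.
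With Poisson arrivals, the load is $x=\lambda(1-(1-\tau)^D)$.
Its best throughput is therefore $S_M$, and its best SDP is $\max_{x\leq\lambda}s(x)/\lambda$, whatever $D$ is.
When $D=1$, the set $B_t$ lies in a batch that is independent of $\FF_{t-1}$, so no protocol does better.
In particular, $C_{M,1}=S_M$.

\section{Optimal Throughput}
All asymptotic notation refers to $M\to\infty$ unless we state otherwise.
Define
\[
a:=\sqrt{M\ln M},\qquad \alpha:=a/M,\qquad\text{so that}\quad \alpha a=\ln M.
\]
We use two standard facts.
Chebyshev's association inequality says that two nondecreasing functions of one random variable have nonnegative covariance.
The Mecke formula~\cite[Thm.~4.1]{LP17} says that $\EE[\eta(A)F(\eta)]=\int_A\EE F(\eta\cup\{\omega\})\,\dd\omega$ for $F\geq0$.
The next lemma is proved in the Appendix.

\begin{lemma}\label{lemma:poisson}
The following estimates hold.
\begin{enumerate}
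\item Let $m=M+O(a)$ be an integer and $x=m-ba$. Uniformly for $b$ in a compact subset of $(0,\infty)$,
\[
\pi_x(m)=M^{-(1+b^2)/2+o(1)},\qquad
\PP(\Pi_x>m)\sim\frac{\pi_x(m)}{b\alpha}=M^{-b^2/2+o(1)}.
\]
\item The function $s$ increases up to a point $x^*$ and then decreases.
Both $x^*$ and $S_M$ are $M-(1+o(1))a$. Moreover, $x^*\pi_{x^*}(M)\to1$ and $a\,q(x^*)\to1$.
\item For an integer $m\geq y>0$, we have $\pi_y(m)\geq e^{-(m-y)^2/(2y)}/(e\sqrt m)$.
\item For an integer $n\geq u>0$, we have $\EE[\Pi_u-n\mid\Pi_u\geq n]\leq u/(n+1-u)$.
\end{enumerate}
\end{lemma}

We first describe what a protocol can know.
The {\em unresolved set} $U_t$ is $(0,\infty)$ minus the sets enabled in the successful slots up to $t$.
Every undelivered packet lies in $U_t$, so we assume $B_t\subseteq U_{t-1}$ and write $x_t:=|B_t|$.
An event is {\em increasing} if it is preserved when points are added.

\begin{lemma}\label{lemma:posterior}
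Given $\FF_t$, the restriction of $\eta$ to $U_t$ is a unit-rate Poisson process conditioned on an increasing event $\mathcal I_t$ of positive probability.
Hence, for disjoint $\FF_t$-measurable sets $G,H\subseteq U_t$ of finite length,
\begin{equation}
\PP\big(\eta(G)=j,\ \eta(H)=k\mid\FF_t\big)=\pi_{|G|}(j)\,\pi_{|H|}(k)\,h(j,k),
\label{eq:tilt}
\end{equation}
where $h$ is bounded and nondecreasing in each variable.
In particular, given $\FF_t$, the count $\eta(G)$ stochastically dominates $\Pi_{|G|}$.
\end{lemma}
\begin{proof}
We use induction, starting with the sure event.
After a collision, take $\mathcal I_t=\mathcal I_{t-1}\cap\{\eta(B_t)>M\}$.
A success reveals the configuration $\zeta$ of $\eta$ in $B_t$.
The restrictions of a Poisson process to disjoint sets are independent, so we may then take for $\mathcal I_t$ the set of configurations in $U_t$ whose union with $\zeta$ belongs to $\mathcal I_{t-1}$.
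In both cases $\mathcal I_t$ is increasing, and almost surely it has positive probability.

By Bayes' rule, \eqref{eq:tilt} holds with $h(j,k)=\PP(\mathcal I_t\mid\eta(G)=j,\eta(H)=k)/\PP(\mathcal I_t)$, computed for an unconditioned Poisson process.
Raising $j$ or $k$ by one amounts to adding an independent uniform point, so $h$ is nondecreasing.
The last claim follows from Chebyshev's inequality.
\end{proof}

For $A\subseteq U_t$, define the {\em excess}
\[
\nu_t(A):=\int_Av_t(\omega)\,\dd\omega,\qquad
v_t(\omega):=\frac{\PP(\eta\cup\{\omega\}\in\mathcal I_t)}{\PP(\mathcal I_t)}-1\geq0,
\]
with probabilities again computed for an unconditioned process on $U_t$.
The function $v_t$ vanishes beyond $t\lambda$.
By the Mecke formula, $\nu_t(A)=\EE[\eta(A)\mid\FF_t]-|A|$ for bounded $A$.
The tower property then gives
\begin{equation}
\EE[\nu_t(A)\mid\FF_{t-1}]=\nu_{t-1}(A)\qquad\text{for every $\FF_{t-1}$-measurable } A\subseteq U_{t-1}\setminus B_t.
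\label{eq:tower}
\end{equation}
Let $X_t$ be the number of packets delivered in slot $t$.
The excess alone gives a bound that is accurate to within one packet.

\begin{lemma}\label{lemma:rough}
Every protocol satisfies
\begin{equation}
\sum_{t=1}^T\EE X_t\leq\sum_{t=1}^T\EE\big[x_t(1-q(x_t))\big].
\label{eq:rough}
\end{equation}
Consequently, $S_M\leq C_{M,D}\leq S_{M+1}<S_M+1$ for all $M\geq1$ and $1\leq D\leq\infty$.
\end{lemma}
\begin{proof}
Let $N=\eta(B_t)$.
By \eqref{eq:tower}, the conditional mean of $X_t+\nu_t(U_t)-\nu_{t-1}(U_{t-1})$ given $\FF_{t-1}$ equals that of
\[
N\one_{\{N\leq M\}}+(N-x_t)\one_{\{N>M\}}-(N-x_t)=x_t\one_{\{N\leq M\}}.
\]
This mean is at most $x_t(1-q(x_t))$ by Lemma~\ref{lemma:posterior}.
Summing over $t$ and using $\nu_0=0\leq\nu_T$ gives \eqref{eq:rough}.
The maximum of $x(1-q(x))$ is $S_{M+1}$.
At the maximizer we have $x\pi_x(M)=1-q(x)<1$, and so $S_{M+1}=s(x)+x\pi_x(M)<S_M+1$.
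The lower bound follows from Remark 1.
\end{proof}

This argument values each excess packet at one full delivery.
To obtain the exact constant, we give a lower value to excess of high intensity.
Fix $\varepsilon\in(0,0.1)$, and let
\[
\theta:=\frac1{\sqrt2},\qquad\beta:=1-\theta,\qquad\gamma:=(\beta+\varepsilon)\alpha,\qquad
V_t:=\int_{U_t}\min\{v_t,\ \beta v_t+\gamma\}\,\dd\omega .
\]
We take $M$ large enough that $\gamma\leq\beta$. For $x\geq0$, define the nonnegative and nondecreasing function
\[
\Lambda_x(n):=\big(\theta n+(\beta-\gamma)x\big)\one_{\{n>M\}}.
\]

\begin{lemma}\label{lemma:drift}
Let $\Delta_t:=\EE[X_t+V_t-V_{t-1}\mid\FF_{t-1}]$ and $x=x_t$.
Then $\Delta_t\leq(x+M)(1-q(x))$.
Moreover, there is an $\FF_{t-1}$-measurable partition $B_t=G\cup H$ such that, with $u=|G|$, $J=\eta(G)$ and $K=\eta(H)$,
\begin{equation}
\Delta_t\leq\EE\big[x+\theta(J-u)-\gamma u-\Lambda_x(J+K)\mid\FF_{t-1}\big].
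\label{eq:drift}
\end{equation}
\end{lemma}
\begin{proof}
For every $A\subseteq U_t$, we have
\begin{equation}
V_t\leq\nu_t(U_t\setminus A)+\beta\nu_t(A)+\gamma|A|.
\label{eq:variational}
\end{equation}
At time $t-1$, equality holds for $A^*=\{v_{t-1}>\gamma/\theta\}$.
Put $G=B_t\cap A^*$, $H=B_t\setminus A^*$, $y=|H|$ and $N=J+K$.
The contribution of $B_t$ to $V_{t-1}$ is the conditional mean of
\[
Q:=(K-y)+\beta(J-u)+\gamma u,\qquad\text{and}\qquad N-Q=x+\theta(J-u)-\gamma u.
\]

Apply \eqref{eq:variational} with $A=A^*\setminus B_t$ after a success, and with $A=A^*\cup B_t$ after a collision.
The contributions from outside $B_t$ cancel by \eqref{eq:tower}.
Thus $\Delta_t$ is at most the conditional mean of
\[
N\one_{\{N\leq M\}}+\big(\beta(N-x)+\gamma x\big)\one_{\{N>M\}}-Q=N-Q-\Lambda_x(N),
\]
which is \eqref{eq:drift}.
If we instead take $A=A^*$ after a collision, the bound becomes the conditional mean of $(N-Q)\one_{\{N\leq M\}}$.
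This is at most $(x+M)(1-q(x))$ by Lemma~\ref{lemma:posterior}.
\end{proof}

The following inequality is the main step of the converse.

\begin{lemma}\label{lemma:oneslot}
Let $u,y\geq0$ and $x=u+y\leq2M$.
Let $(J,K)$ have distribution $\pi_u(j)\pi_y(k)h(j,k)$, where $h$ is bounded and nondecreasing in each variable.
Then, uniformly in $u$, $y$ and $h$,
\[
\EE\big[x+\theta(J-u)-\gamma u-\Lambda_x(J+K)\big]\leq S_M+2-\sqrt2+\varepsilon+o(1).
\]
\end{lemma}
\begin{proof}
{\em Step 1: a Poisson slot.}
Define
\begin{align*}
\rho(z)&:=\EE\Lambda_z(\Pi_z)=(1-\gamma)zq(z)+\theta z\pi_z(M),\\
\Phi(z)&:=z-\rho(z)=s(z)+\beta z\pi_z(M)+\gamma zq(z).
\end{align*}
We have $q'(z)=\pi_z(M)$ and $\frac{\dd}{\dd z}\ln\pi_z(M)=M/z-1$.
So Lemma~\ref{lemma:poisson} gives, uniformly for $z=M-ba$ with $b\in[0.9,4]$,
\begin{equation}
\rho(z)=M^{1-b^2/2+o(1)},\qquad\frac{\rho'(z)}{\rho(z)}\sim b\alpha,\qquad\rho'(z)\sim M\pi_z(M).
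\label{eq:rho}
\end{equation}
Let $\Phi^*$ be the maximum of $\Phi$ on $[M-4a,M-0.9a]$.
The derivative $\Phi'$ is positive at the left endpoint and negative at the right one, so a maximizer $z$ has $\rho'(z)=1$.
Hence $z\pi_z(M)\to1$, $b\to1$ and $zq(z)\sim1/\alpha$.
Since $s(z)\leq S_M$ and $2\beta=2-\sqrt2$,
\begin{equation}
\Phi^*\leq S_M+2-\sqrt2+\varepsilon+o(1).
\label{eq:Phi}
\end{equation}
We shall bound the expectation in the lemma by $\max\{S_M,\Phi^*\}$ for all large $M$.

{\em Step 2: reduction to a threshold.}
Let
\[
R(j):=\EE\Lambda_x(j+\Pi_y),\qquad Z(j):=x+\theta(j-u)-\gamma u-R(j).
\]
By Chebyshev's inequality, applied in $k$ for each $j$, the expectation in the lemma is at most $\EE Z(J)$.
The law of $J$ has a nondecreasing density with respect to $\pi_u$.
It is therefore a mixture of the laws of $\Pi_u$ conditioned on $\{\Pi_u\geq n\}$, for $n\geq0$.
So we may assume that $J$ has one of these laws, with $n=0$ if $u=0$.
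Since $R$ is nondecreasing,
\begin{equation}
\EE R(J)\geq\EE R(\Pi_u)=\rho(x).
\label{eq:R0}
\end{equation}

Write $x=M-ba$, where $b$ may now be any real number, and put
\[
r:=\sqrt{y/M},\qquad j_0:=M-\lfloor y+0.9ra\rfloor,\qquad\text{so that}\quad 0\leq j_0-u-(b-0.9r)a<1.
\]
We claim that $Z$ is nonincreasing on $j\geq\max\{j_0,0\}$. With $m=M-j$, we have
\[
Z(j+1)-Z(j)=\theta\,\PP(\Pi_y\leq m)-\Lambda_x(M+1)\pi_y(m)\leq\theta\big[\PP(\Pi_y\leq m)-(M+1)\pi_y(m)\big].
\]
In the range considered, $m\leq\min\{M,y+0.9ra\}$.
If $m\leq y$, the bracket is nonpositive because $\pi_y$ is nondecreasing up to $m$.
If $m>y$, Lemma~\ref{lemma:poisson}(3) gives $\pi_y(m)\geq M^{-0.905}/e\geq1/M$, and the bracket is again nonpositive.
This proves the claim.

It follows that raising $n$ beyond $\max\{j_0,0\}$ cannot increase $\EE Z(J)$.
From now on we assume $n\leq\max\{j_0,0\}$, and we write $\xi:=\EE J-u\geq0$.

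{\em Step 3: the case $b\leq0.95$.}
Here $n\leq\lceil u+a\rceil$, so Lemma~\ref{lemma:poisson}(4) gives $\xi\leq a+1+2M/a\leq2a$.
By \eqref{eq:R0} and $\gamma x\leq a$, we get $\EE Z(J)\leq x(1-q(x))+3a$.
Furthermore,
\[
x(1-q(x))=\EE[\Pi_x;\Pi_x\leq M+1]\leq(M+1)\,\PP(\Pi_{M-0.95a}\leq M+1)\leq M-M^{0.54},
\]
by Lemma~\ref{lemma:poisson}(1) and $0.95^2/2<0.46$.
Hence $\EE Z(J)<S_M$.

In the remaining cases $b>0.95$.
Then $x<M$, $r<1$ and $j_0-u\geq0.05a$.
Since $n\leq j_0$, Lemma~\ref{lemma:poisson}(4) gives
\begin{equation}
\EE(J-j_0)_+\leq20u/a.
\label{eq:overshoot}
\end{equation}

{\em Step 4: the case $b\geq4$ or $br>1.26$.}
By \eqref{eq:overshoot}, $\xi\leq(b-0.9r+o(1))a$.
As $R\geq0$, we obtain
\[
\EE Z(J)\leq M-a\big[\beta b+0.9\theta r+\beta u/M-o(1)\big].
\]
If $b\geq4$, then $\beta b>1.17$.
Otherwise $u/M=1-r^2-o(1)$, and the bracket is at least $\psi(r)-o(1)$, where
\[
\psi(r):=1.26\beta/r+0.9\theta r+\beta(1-r^2).
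\]
On $(0,1]$ we have $\psi'(r)\leq0.64-(0.36/r+0.58r)<0$, so $\psi(r)\geq\psi(1)>1.005$.
In both cases $\EE Z(J)\leq M-1.004a<S_M$.

{\em Step 5: the case $0.95<b<4$ and $br\leq1.26$.}
Let $d$ be the maximum of $\rho'/\rho$ on $[x,M-0.9a]$, and let $\sigma:=\theta d$.
By \eqref{eq:rho}, $d\sim b\alpha$.
Since $1.26\,\theta<0.9$,
\[
(e^\sigma-1)y=(1+o(1))\,\theta br^2a\leq0.9ra .
\]
If $y>0$, it follows that for $0\leq j\leq j_0$,
\[
R(j+1)=\sum_{k\geq0}\frac ky\,\pi_y(k)\Lambda_x(j+k)\geq\frac{M+1-j}{y}\,R(j)\geq e^\sigma R(j).
\]
If $y=0$, then $R(j)=0$ for $j\leq j_0=M$, and again $R(j+1)\geq e^\sigma R(j)$.
Therefore $R/L$ is nondecreasing, where $L(j):=e^{\sigma\min\{j,j_0\}}$.

Apply Chebyshev's inequality to $R/L$ and $\one_{\{j\geq n\}}$, under the distribution proportional to $\pi_u(j)L(j)$.
This gives
\[
\EE R(J)\geq\rho(x)\,\frac{\EE L(J)}{\EE L(\Pi_u)}.
\]
Jensen's inequality and \eqref{eq:overshoot} give $\ln\EE L(J)\geq\sigma(u+\xi-20u/a)$, while $\ln\EE L(\Pi_u)\leq(e^\sigma-1)u$.
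Together with \eqref{eq:R0}, we conclude that
\[
\EE R(J)\geq\rho(x)e^{\chi},\qquad
\chi:=\sigma(\xi-\kappa u)_+,\qquad
\kappa:=\frac{e^\sigma-1-\sigma}{\sigma}+\frac{20}a=\frac\sigma2+o(\alpha).
\]
Now $\theta\xi\leq\theta\kappa u+\chi/d$ and $\theta\kappa=(b/4+o(1))\alpha$. Hence
\begin{equation}
\EE Z(J)\leq\Big(\frac b4-\beta-\varepsilon+o(1)\Big)\alpha u+f(\chi),\qquad
f(\chi):=x+\frac\chi d-\rho(x)e^\chi.
\label{eq:key}
\end{equation}

Suppose that $b\leq1.1$. Then $b/4<\beta$, so the first term in \eqref{eq:key} is nonpositive.
For $\chi\geq0$ with $x+\chi/d\leq M-0.9a$, the definition of $d$ gives $\rho(x+\chi/d)\leq\rho(x)e^\chi$, and so $f(\chi)\leq\Phi(x+\chi/d)\leq\Phi^*$.
For larger $\chi$ the function $f$ decreases, because $\rho(x)e^\chi\geq\rho(M-0.9a)=M^{0.595+o(1)}>1/d$.
Thus $\EE Z(J)\leq\Phi^*$.

Suppose that $b>1.1$. Maximizing $f$ over the real line and using \eqref{eq:rho}, we get
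\[
f(\chi)\leq x+\frac1d\ln\frac1{d\rho(x)}
=M-ba+\frac{b^2-1}{2b}\,a+o(a)
=M-a-\frac{(b-1)^2}{2b}\,a+o(a).
\]
By \eqref{eq:key} and Lemma~\ref{lemma:poisson}(2),
\[
\EE Z(J)\leq S_M+a\Big[\Big(\frac b4-\beta-\varepsilon\Big)\frac uM-\frac{(b-1)^2}{2b}\Big]+o(a).
\]
The bracket is affine in $u/M\in[0,1]$.
At $0$ it is less than $-0.004$, and at $1$ it equals $-\varepsilon-(b-\sqrt2)^2/(4b)\leq-\varepsilon$.
Hence $\EE Z(J)<S_M$.
All cases are covered, and the lemma follows from \eqref{eq:Phi}.
\end{proof}

We next give two protocols that attain the same constant.
They use only the collision/no-collision bit of the feedback.

\begin{lemma}\label{lemma:achieve}
Both $C_{M,2}$ and $C_M$ are at least $S_M+2-\sqrt2-o(1)$.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,0.1)$, and put $q^*:=q(x^*)\sim1/a$ and $x':=M-\sqrt2(1+\varepsilon)a$.
By Lemma~\ref{lemma:poisson}(1),
\begin{equation}
\PP(\Pi_{x'}\geq M)=M^{-(1+\varepsilon)^2+o(1)}=o(1/M).
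\label{eq:safe}
\end{equation}

{\em A protocol with $D=2$.}
Take $\lambda=x^*$, and enable the whole current batch $W$.
If it collides, use the next slot for its initial part $W_1$ of length $x'$.
Then discard what remains of $W$, together with the batch that arrived in that slot, and start again.

A cycle has mean duration $1+q^*$.
Given $\eta(W)$, the labels in $W$ are uniform.
So the mean number of deliveries in a cycle is at least
\[
S_M+q^*M\frac{x'}{x^*}-\EE[\Pi_{x'};\Pi_{x'}>M].
\]
The last expectation equals $x'\,\PP(\Pi_{x'}\geq M)=o(1)$.
Also $Mx'/x^*-S_M=(2-\sqrt2-\sqrt2\varepsilon+o(1))a$.
By the renewal-reward theorem, the throughput is at least
\[
S_M+\frac{q^*(Mx'/x^*-S_M)-o(1)}{1+q^*}=S_M+2-\sqrt2-\sqrt2\varepsilon-o(1).
\]

{\em A protocol without loss.}
Keep a pointer to the left of which all packets are delivered.
An epoch starts when the interval of length $2x^*$ after the pointer has arrived; until then the channel is idle.
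First enable the interval $W$ of length $x^*$ after the pointer.
If it succeeds, move the pointer past $W$ and end the epoch.

Otherwise enable, in two slots, the initial part $W_1$ of $W$ of length $x'$, and the interval $W_2$ of length $x'':=x^*-\varepsilon a$ that follows $W_1$.
If either collides, resolve it by enabling its two halves, recursively.
Then move the pointer past $W_2$ and end the epoch.

Let $\ell:=|W\cap W_2|=O(a)$.
The counts $\eta(W)$ and $\eta(W_2\setminus W)$ are independent, so $W$ and $W_2$ both collide with probability at most
\[
\PP\big(\Pi_\ell>\ell+M^{0.3}\big)+q^*\,\PP\big(\Pi_{x''-\ell}>M-\ell-M^{0.3}\big)=o(1/M).
\]
Indeed, the first term is smaller than every power of $M$ by the Chernoff bound, and the second is $M^{-1/2-(1+\varepsilon)^2/2+o(1)}$ by Lemma~\ref{lemma:poisson}(1).
By \eqref{eq:safe}, $W_1$ also collides with probability $o(1/M)$.
The mean number of slots spent below the first level of halving is at most $4\sum_{k\geq1}2^kq(M/2^k)$.
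This is exponentially small, as the Chernoff bound gives $q(M/2^k)\leq0.83^{kM}$.

The duration $T_0$ of an epoch and the advance $A_0$ of the pointer therefore satisfy
\[
\EE T_0=1+2q^*+o(1/M),\qquad\EE A_0=x^*(1+q^*)-q^*(2x^*-x'-x'').
\]
We have $M(q^*)^2\to0$ and $q^*(2x^*-x'-x'')\to\sqrt2-1+(1+\sqrt2)\varepsilon$.
Also $x^*(1-q^*)=S_M+x^*\pi_{x^*}(M)=S_M+1+o(1)$. Hence
\[
\frac{\EE A_0}{\EE T_0}=S_M+2-\sqrt2-(1+\sqrt2)\varepsilon+o(1).
\]

Each epoch starts on an unexamined part of $\eta$, so the epochs are independent and identically distributed.
As usual for binary splitting, $T_0$ has finite moments of all orders.
At the starts of epochs, the distance from the pointer to the last arrived label is bounded by a constant plus a reflected random walk with increments $\lambda T_0-A_0$.
For $\lambda<\EE A_0/\EE T_0$, this walk has negative drift and bounded mean.
The total waiting time accrued by packets during an epoch or an idle slot then has bounded mean, so the protocol is stable.
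Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:capacity}
In the model of Section 2, $C_{M,1}=S_M$. As $M\to\infty$,
\[
C_M=S_M+2-\sqrt2+o(1)\qquad\text{and}\qquad C_{M,D}=S_M+2-\sqrt2+o(1),
\]
uniformly in $2\leq D\leq\infty$.
\end{theorem}
\begin{proof}
The first claim is in Remark 1.
Consider any protocol and any arrival rate.
If $x_t>2M$, Lemma~\ref{lemma:drift} and the Chernoff bound give $\Delta_t\leq(x_t+M)(1-q(x_t))=o(1)$.
If $x_t\leq2M$, Lemmas~\ref{lemma:posterior}, \ref{lemma:drift} and~\ref{lemma:oneslot} give $\Delta_t\leq S_M+2-\sqrt2+\varepsilon+o(1)$.
The error terms depend only on $M$ and $\varepsilon$.
Summing over $t\leq T$ and using $V_0=0\leq V_T$, we obtain
\[
C_{M,\infty}\leq S_M+2-\sqrt2+\varepsilon+o(1).
\]
Here $\varepsilon$ is arbitrarily small.
Since $C_M\leq C_{M,\infty}$ and $C_{M,2}\leq C_{M,D}\leq C_{M,\infty}$, Lemma~\ref{lemma:achieve} completes the proof.
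\end{proof}

{\em Remark 2:}
The first protocol in Lemma~\ref{lemma:achieve} explains the constant.
An optimal ALOHA slot delivers about $M-a$ packets and collides with probability about $1/a$.
A collided batch is likely to hold only slightly more than $M$ packets, so the next slot can be filled to about $M-(\sqrt2-1)a$.
This gains $(2-\sqrt2)a$ packets about once in $a$ slots.

\section{Optimal Reliability}
In this section $c>1$ and $2\leq D<\infty$ are fixed, and
\[
\lambda:=M-ca,\qquad w:=\sqrt M,\qquad p:=M^{-c^2/2}.
\]
Note that $pw\to0$, and that by \eqref{eq:Gamma},
\begin{equation}
M^{-\Gamma(c,D)}=\max\big\{p\,(pw)^{D-1},\ p^{D-1}/w\big\}.
\label{eq:two}
\end{equation}
The two terms correspond to two causes of loss.
In the first, $D$ collisions occur before the backlog has drained, and order $M$ packets are lost.
In the second, $D-1$ collisions occur close together, and about $w$ packets are lost.
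We first show that no protocol avoids either cause.

\begin{lemma}\label{lemma:losslower}
We have $1-\mathcal P^{max}_D(\lambda)\geq M^{-\Gamma(c,D)-o(1)}$.
\end{lemma}
\begin{proof}
Consider a protocol with SDP $P$.
Since $\Gamma(c,D)>1/2$, we may assume that $1-P\leq1/(2w)$.
Let $T\to\infty$ along a sequence that attains the throughput $\lambda P\geq\lambda-w/2$.
Let $\mathcal L_T$ be the number of packets that expire undelivered by the end of slot $T$.
Along this sequence, $\limsup\EE\mathcal L_T/T\leq\lambda(1-P)$.

Call slot $t$ {\em large} if $x_t\geq\lambda-w$, and let $n_T$ be the mean number of large slots up to $T$.
By \eqref{eq:rough} and $S_{M+1}\leq M+1$, the mean number of deliveries is at most $(\lambda-w)T+(ca+w+1)n_T$. Hence
\begin{equation}
\liminf\frac{n_T}T\geq\frac{w}{2(ca+w+1)}=M^{-o(1)}.
\label{eq:large}
\end{equation}
By Lemmas~\ref{lemma:poisson} and~\ref{lemma:posterior}, a large slot collides with conditional probability at least $q(\lambda-w)=pM^{o(1)}$.

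Let $\ell_t$ be the length of the part of $U_t$ that expires at the end of slot $t$.
Lemma~\ref{lemma:posterior} gives $\EE\mathcal L_T\geq\sum_{t\leq T}\EE\ell_t$.
After any slot, the length that has arrived and is neither resolved nor expired lies in $[0,(D-1)\lambda]$.
So every interval $I$ of slots satisfies
\begin{equation}
\sum_{t\in I}\ell_t\geq\sum_{t\in I}\big(\lambda-x_t\one_{\{t\text{ successful}\}}\big)-(D-1)\lambda.
\label{eq:balance}
\end{equation}

{\em The first cause.}
The derivative of $-\ln(1-q(x))$ is $\pi_x(M)/\PP(\Pi_x\leq M)$, which increases with $x$.
With $\mu:=\pi_\lambda(M)$, it follows that $1-q(x)\leq e^{-\mu(x-\lambda)_+}$.
Starting after a collision, consider the process that equals $\exp(\mu\sum(x_t-\lambda)_+)$ until the next collision and $0$ from then on.
By Lemma~\ref{lemma:posterior}, it is a nonnegative supermartingale with initial value $1$.

Call a collision {\em undrained} if the sum of $(x_t-\lambda)_+$ over the run of successful slots that follows it is at most $\lambda/(2D)$.
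By the maximal inequality, a collision is undrained with conditional probability at least
\[
p_1:=1-e^{-\mu\lambda/(2D)}=pw\,M^{o(1)}.
\]
Call a collision {\em bad} if it is undrained, and so is each of the next $D-2$ collisions that occurs.
The mean number of bad collisions up to $T$ is at least $p_1^{D-1}q(\lambda-w)n_T$.

Apart from at most $D-1$ of them, each begins an interval $I\subseteq[1,T]$ that ends at the $(D-1)$th subsequent collision.
By \eqref{eq:balance}, such an interval has $\sum_{t\in I}\ell_t\geq\lambda/2$.
A slot lies in at most $D$ of these intervals. Therefore
\[
\EE\mathcal L_T\geq\frac{\lambda}{2D}\big(p_1^{D-1}q(\lambda-w)n_T-D\big),
\]
and \eqref{eq:large} yields $1-P\geq p(pw)^{D-1}M^{-o(1)}$.

{\em The second cause.}
Call a large slot $t$ {\em heavy} if $\eta(B_t)>M+w$ and none of the next $D-2$ large slots that occur is successful.
The proof of Lemma~\ref{lemma:posterior} is unchanged if, at this one slot, we condition on the increasing event $\{\eta(B_t)>M+w\}$ in place of $\{\eta(B_t)>M\}$.
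So, given $\FF_{t-1}$, a large slot is heavy with probability at least
\[
p_2:=\PP(\Pi_{\lambda-w}>M+w)\,q(\lambda-w)^{D-2}=p^{D-1}M^{o(1)}.
\]
For all but at most $D$ heavy slots $t\leq T$, there is a shortest interval $I\subseteq[1,T-1]$ that starts at $t$ and contains $D-1$ large slots.
All of these large slots collide.

If $I$ also contains a slot that is not large, \eqref{eq:balance} gives $\sum_{t'\in I}\ell_{t'}\geq w$.
Otherwise slots $t,\ldots,t+D-2$ all collide.
The packets in $B_t$ can then be delivered only in slot $t+D-1$, so more than $w$ of them are lost.
A slot lies in at most $D$ of the intervals, and a packet lies in at most $D$ enabled sets.
Adding the two cases gives $2D\,\EE\mathcal L_T\geq w(p_2n_T-D)$.
By \eqref{eq:large}, $1-P\geq(p^{D-1}/w)M^{-o(1)}$.

The error terms do not depend on the protocol, so the lemma follows from \eqref{eq:two}.
\end{proof}

\begin{lemma}\label{lemma:lossupper}
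We have $1-\mathcal P^{max}_D(\lambda)\leq M^{-\Gamma(c,D)+o(1)}$.
\end{lemma}
\begin{proof}
Fix $c'>c$ with $(c')^2/2>\Gamma(c,D)$, and put $z:=M-c'a$ and $\delta:=2(\lambda-z)=O(a)$.
The protocol keeps a pointer, which after every slot is moved past any expired labels.
Let $Y\in[0,(D-1)\lambda]$ be the arrived length to the right of the pointer at the end of a slot.
Time is divided into epochs as follows.
\begin{enumerate}
\item Enable the interval $W$ of length $\lambda+\min\{Y,w\}$ after the pointer.
If the slot is successful, move the pointer past $W$ and end the epoch.
\item Otherwise, in each of the next two slots, enable the interval of length $z$ after the pointer, and move the pointer past it whatever the outcome.
Then end the epoch.
\end{enumerate}
Since $z\leq\lambda$, the enabled intervals have arrived.
Since $2z\geq\lambda+w$, each epoch starts on an unexamined part of $\eta$.

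A successful epoch changes $Y$ to $(Y-w)_+$ and loses nothing.
An epoch with a collision changes $Y$ to $\min\{Y+\lambda+\delta,(D-1)\lambda\}$.
In it, the pointer skips an expired set $F$ of length
\[
g(Y):=\big(Y+\lambda+\delta-(D-1)\lambda\big)_+\leq2M.
\]
The set $F$ and the two intervals of length $z$ are determined at the start of the epoch.
Let $\bar p:=\PP(\Pi_{\lambda+w}\geq M)=pM^{o(1)}$.
By the Mecke formula, $\EE[\eta(F);\eta(W)>M]\leq\bar p\,|F|$.
So the mean number of packets lost in an epoch that starts from $Y$ is at most
\begin{equation}
\bar p\,g(Y)+2\,\EE[\Pi_z;\Pi_z>M]=\bar p\,g(Y)+M^{1-(c')^2/2+o(1)}.
\label{eq:epochloss}
\end{equation}

The collision indicators of the epochs can be coupled below independent Bernoulli variables with mean $\bar p$.
At the start of any given epoch, let $k_m$ be the number of ones among the last $m$ of these variables.
Iterating the recursion for $Y$ gives
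\begin{equation}
Y\leq\max_{m\geq0}\big[k_m(\lambda+\delta)-(m-k_m)w\big].
\label{eq:lindley}
\end{equation}
If a term with $k_m=i\geq1$ is nonnegative, then there are $i$ ones among the last $\lfloor3iw\rfloor$ variables.
This has probability at most $\binom{\lfloor3iw\rfloor}{i}\bar p^{\,i}\leq(3ew\bar p)^i$.
Hence, outside an event of probability $O((w\bar p)^{D-1})$, the maximum in \eqref{eq:lindley} is attained with $k_m\leq D-2$.

If it is attained with $k_m\leq D-3$, then $g(Y)=0$, because $D\delta<\lambda$.
If it is attained with $k_m=D-2$, then $g(Y)\leq((D-1)\delta-(m-k_m)w)_+$.
The latter bound is positive only if there are $D-2$ ones among the last $O(\sqrt{\ln M})$ variables, which has probability at most $p^{D-2}M^{o(1)}$.
Thus, in every epoch,
\[
\EE g(Y)\leq M^{o(1)}\big[M(pw)^{D-1}+w\,p^{D-2}\big].
\]
At most $T$ epochs start in $T$ slots.
The mean number of arrived packets that the pointer has not passed is at most $D\lambda$.
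Dividing the mean of \eqref{eq:epochloss} by $\lambda$ and using \eqref{eq:two} completes the proof.
\end{proof}

\begin{theorem}\label{thm:reliability}
In the model of Section 2, fix $c>1$ and a finite integer $D\geq1$, and let $\lambda=M-c\sqrt{M\ln M}$. As $M\to\infty$,
\[
1-\mathcal P^{max}_D(\lambda)=
\begin{cases}
M^{-c^2/2+o(1)},&D=1,\\
M^{-\Gamma(c,D)+o(1)},&D\geq2,
\end{cases}
\]
where $\Gamma(c,D)$ is given by \eqref{eq:Gamma}.
\end{theorem}
\begin{proof}
For large $M$ we have $\lambda<x^*$.
So Remark 1 and Lemma~\ref{lemma:poisson} give $1-\mathcal P^{max}_1(\lambda)=\PP(\Pi_\lambda\geq M)=M^{-c^2/2+o(1)}$.
For $D\geq2$, combine Lemmas~\ref{lemma:losslower} and~\ref{lemma:lossupper}.
\end{proof}

{\em Remark 3:}
Consider a loss target $M^{-k}$ with fixed $k>1/2$, and a fixed deadline $D\geq2$.
By Theorem~\ref{thm:reliability}, the target can be met for large $M$ if
\[
c^2>\max\Big\{1+\frac{2k-1}{D},\ \frac{2k-1}{D-1}\Big\},
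\]
and it cannot be met if $c^2>1$ lies strictly below this threshold.
For the ALOHA protocol in Remark 1, the threshold is $2k$ for every $D$.

\section{Conclusion}
We compared optimal slotted ALOHA with all protocols for Poisson arrivals on an MPR channel whose feedback does not reveal collision multiplicities.
As $M\to\infty$, the best possible gain in throughput tends to $2-\sqrt2$ packets per slot, and a deadline of two slots suffices to obtain it.
At loads $M-c\sqrt{M\ln M}$ with fixed $c>1$, each further slot of deadline raises the optimal loss exponent, as given by \eqref{eq:Gamma}.

Both theorems are asymptotic, and we have not made their error terms explicit.
The capacity for a fixed $M$, including $M=1$, remains open.
So does the exact reliability exponent when $\lambda/M$ is fixed below $1$.

\appendix
\noindent\emph{Proof of Lemma~\ref{lemma:poisson}.}

(1) By Stirling's formula and $a^3/M^2\to0$,
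\[
\ln\pi_x(m)=-\tfrac12\ln m+m-x+m\ln(x/m)+O(1)=-\tfrac12(1+b^2)\ln M+O(1).
\]
Next,
\[
\frac{\PP(\Pi_x>m)}{\pi_x(m)}=\sum_{k\geq1}\prod_{i=1}^k\frac{x}{m+i}.
\]
Each factor is at most $x/m=1-(1+o(1))b\alpha$.
For $i\leq\sqrt M$, each factor is at least $x/(m+\sqrt M)$, which is also $1-(1+o(1))b\alpha$.
As $\alpha\sqrt M\to\infty$, comparison with geometric series shows that the sum is $(1+o(1))/(b\alpha)$.

(2) We have $s'(x)=\PP(\Pi_x\leq M-1)-M\pi_x(M)$.
The ratio $\PP(\Pi_x\leq M-1)/\pi_x(M)$ decreases strictly from $\infty$ to $0$, so $s'$ changes sign exactly once, at a point $x^*$.
By (1), for large $M$ the value $s'(M-ba)$ is positive for fixed $b>1$, and negative for fixed $b\in(0,1)$.
Hence $x^*=M-(1+o(1))a$.
Then $M\pi_{x^*}(M)=\PP(\Pi_{x^*}\leq M-1)\to1$, and (1) gives $q(x^*)\sim1/(M\alpha)=1/a$.
Finally, $S_M=x^*(1-q(x^*)-\pi_{x^*}(M))=x^*-o(a)$.

(3) Use $m!\leq e\sqrt m\,(m/e)^m$ and, for $m\geq y$,
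\[
m\ln\frac my-m+y=\int_y^m\ln\frac ty\,\dd t\leq\frac{(m-y)^2}{2y}.
\]

(4) For $k\geq n$ we have $\pi_u(k+1)/\pi_u(k)\leq u/(n+1)$.
So the conditional law of $\Pi_u-n$ is stochastically dominated by the geometric law with this ratio, whose mean is $u/(n+1-u)$.
\qed

\end{document}
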